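# A Short Proof of Statistical Consistency for the Laplace and Arctan Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded nonconvex penalties are used in place of the Lasso to reduce the shrinkage of large weights. For two of them, the Laplace and arctan penalties, Vettam and John stated an oracle inequality for logistic loss and sketched how to obtain it from a long proof for the Lasso. We give a short, self-contained proof with the same error bound and explicit constants. It uses no entropy bounds, peeling, or concentration theorem for suprema. The tuning constant depends on the shape parameter of the penalty, and we show that some such dependence is unavoidable. We also derive their rates for least squares with a growing number of weights in a few lines.

## 1. Introduction

A model with many weights can fit its training sample well and still predict poorly. One remedy is to add a penalty to the cost function. The Lasso penalty (Tibshirani, 1996) removes small weights but also shrinks large ones. To reduce this bias in deep neural networks, Vettam and John (2019) studied the Laplace and arctan penalties, which resemble the Lasso near zero and level off far from it.

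The theorem of their paper, stated in its Appendix A, is an oracle inequality for logistic loss. It says that the penalized estimator predicts almost as well as the best sparse classifier in the model. We prove it by subtracting the penalty from the empirical process *before* taking the supremum. After symmetrization and contraction, the supremum is exactly zero outside an event of probability $4n^{-4}$. Its mean is therefore so small that Markov's inequality gives the required tail bound.

Section 2 reviews earlier proofs, and section 3 collects the facts we need about the penalties. The theorem is stated and proved in section 4. Section 5 treats least squares. Appendix A shows why the restrictions on the constants cannot be dropped.

## 2. Background and Motivation

We write VJ19 for Vettam and John, 2019, and TG06 for Tarigan and van de Geer, 2006.

### 2.1 Background

The argument in VJ19 is a list of changes to the proof in TG06, which concerns hinge loss with the Lasso penalty. Other proofs are available for the Lasso. Van de Geer (2008) combines symmetrization and contraction with Bousquet's concentration inequality, and localizes the estimator through convexity of the penalized loss. That convexity is absent here.

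The simplest related proof we know is Wegkamp's (2007). It divides the empirical process by the $L_1$ distance to the oracle plus a small constant. The ratio is then bounded by symmetrization, contraction, peeling into dyadic shells, and two applications of the bounded differences inequality. The resulting tuning parameter is proportional to the supremum norm of the covariates, which in our setting may be as large as $\sqrt{n/\log n}$.

### 2.2 Motivation

We have two aims. The first is to remove the localization and concentration steps. The second is to supply a step that the sketch in VJ19 does not address. A Lasso proof bounds the noise by a multiple of the $L_1$ norm, which the penalty then absorbs. A bounded penalty does not dominate that norm, so the noise has to be compared with the penalty itself.

The devices we combine are known, and we prove each in the form needed. Keeping a negative term inside the supremum is the idea behind offset Rademacher complexity (Liang, Rakhlin and Sridharan, 2015), where that term is quadratic. Contraction with an additive term is the version in Meir and Zhang (2003) of the principle of Ledoux and Talagrand (1991). Random sparsification is due to Maurey (see Pisier, 1981), and Oliveira (2016) and Bellec (2019) use it to extend bounds from sparse vectors to all vectors. For least squares, Zhang and Zhang (2012) compare concave penalties with the capped-$L_1$ penalty and require them to dominate the noise. The deterministic calculation that ends our proof is the usual one, as in TG06 and Wegkamp, 2007.

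## 3. Properties of the penalty functions

Write $P(\beta)=\sum_{j=1}^p\phi(\beta_j)$. For the Laplace penalty,
$$\phi(t)=1-\varepsilon^{|t|},\qquad L=(\log\varepsilon)^2,\qquad 0<\varepsilon<1,$$
and for the arctan penalty,
$$\phi(t)=\tfrac2\pi\arctan(\gamma|t|),\qquad L=(2\gamma/\pi)^2,\qquad \gamma>0.$$
Let $N(\beta)$ be the number of nonzero coordinates of $\beta$, and let $h_S$ agree with $h$ on $S$ and vanish elsewhere. The unit vectors of $\mathbb R^p$ are $e_1,\dots,e_p$. For $u\in\mathbb R^n$ we put $\|u\|_n=\|u\|_2/\sqrt n$.

In both cases $\phi$ is even and bounded by 1. On $[0,\infty)$ it is increasing and concave, with $\phi(0)=0$ and $\phi'(0+)=\sqrt L$. This gives three properties.

(P1) $\phi(1)\min(|t|,1)\le\phi(t)\le\sqrt L\,|t|$.

(P2) $P(h_S)\le\sqrt{L|S|}\,\|h\|_2$, by (P1) and the Cauchy–Schwarz inequality.

(P3) If $\beta$ has support $S$, then $P(\beta)-P(\beta+h)\le P(h_S)-P(h_{S^c})$, because $\phi$ is subadditive.

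The following lemma converts a bound in terms of $N$ into a bound in terms of $P$.

**Lemma 3.1.** Let $X$ be an $n\times p$ matrix with $\max_k\|Xe_k\|_n\le b$. Suppose that $\xi\in\mathbb R^p$ and $t\ge0$ satisfy $\xi^Tv\le t\sqrt{N(v)}\,\|Xv\|_n$ for all $v\in\mathbb R^p$. Then for all $h\in\mathbb R^p$,
$$\xi^Th\le t\sqrt{\|Xh\|_n^2+b^2}\;\frac{P(h)}{\phi(1)}.$$

**Proof:** Put $q_j=\min(|h_j|,1)$ and $q=\sum_jq_j$, so that $q\le P(h)/\phi(1)$ by (P1).

If $q<1$, then $q=\|h\|_1$. Taking $v=\pm e_k$ gives $|\xi_k|\le tb$, and hence $\xi^Th\le tbq$.

If $q\ge1$, let $v$ have independent coordinates, with $v_j=h_j/q_j$ with probability $q_j$ and $v_j=0$ otherwise. Then $\mathbb Ev=h$, $\mathbb EN(v)=q$ and $\mathrm{Var}(v_j)=q_j(1-q_j)$. Independence gives $\mathbb E\|Xv\|_n^2\le\|Xh\|_n^2+b^2q$. Averaging the hypothesis and using the Cauchy–Schwarz inequality,
$$\xi^Th\le t\sqrt{q\,(\|Xh\|_n^2+b^2q)}\le tq\sqrt{\|Xh\|_n^2+b^2}.\qquad\blacksquare$$

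## 4. Statistical Consistency for Logistic Loss

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(x,y)\in\mathbb R^p\times\{0,1\}$, with $n\ge2$. Let $\nu$ be the law of $x$ and let $X$ be the matrix with rows $x_i^T$. The model consists of the functions $\eta_\beta(x)=x^T\beta$, with $\beta$ in an arbitrary nonempty set $\mathcal B\subseteq\mathbb R^p$. The logistic loss and its risks are
$$l(y,u)=\log(1+e^u)-yu,\qquad R_n(\eta)=\frac1n\sum_{i=1}^nl(y_i,\eta(x_i)),\qquad R(\eta)=\mathbb ER_n(\eta).$$
The proof uses only that $l$ is 1-Lipschitz in $u$. Let $\eta^*$ minimize $R$ over all functions, and put
$$\mathcal E(\beta)=R(\eta_\beta)-R(\eta^*),\qquad r=\sqrt{(\log n)/n}.$$
The conditions are those of VJ19, with the upper bounds $D$ and $K$ normalized to be at least 1.

(C1) For some $\sigma>0$ and $\kappa\ge1$, $\mathcal E(\beta)\ge\|\eta_\beta-\eta^*\|_{1,\nu}^\kappa/\sigma^\kappa$ for all $\beta\in\mathcal B$.

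(C2) The matrix $\mathbb E(xx^T)$ has smallest eigenvalue $\rho^2>0$.

(C3) $\max_k\|x^Te_k\|_\infty\le1/r$, and $p<n^D$ with $D\ge1$.

Given $c>0$ and $K\ge1$, define
$$\hat C_n=\max_k\|Xe_k\|_n,\qquad C=4\vee\max_k\|x^Te_k\|_{2,\nu},$$
$$\hat\lambda_n=c(\hat C_n\vee4)DK^2r,\qquad \lambda_n=cCDK^2r.$$

**Theorem.** Suppose that (C1)–(C3) hold and that $\|\eta_\beta\|_\infty\le K$ for all $\beta\in\mathcal B$. Let $c\ge40/\phi(1)$ and $0<\delta\le1/2$, and set
$$V_n(N)=2\delta^{-1/(2\kappa-1)}\left(18\sigma\lambda_n^2LNDK/\rho^2\right)^{\kappa/(2\kappa-1)},$$
$$\varepsilon_n=(1+4\delta)\inf_{\beta\in\mathcal B}\left\{\mathcal E(\beta)+V_n(N(\beta))+2\lambda_nKr\right\}.$$
Then, with probability at least $1-n^{-2}$, every minimizer $\hat\beta$ of $R_n(\eta_\beta)+\hat\lambda_nP(\beta)$ over $\mathcal B$ satisfies $\mathcal E(\hat\beta)\le\varepsilon_n$.

VJ19 states this bound with unspecified universal constants $c$ and $c_1$, the failure probability being $c_1/n^2$. Here $c_1=1$, and $c$ depends only on the chosen penalty function. The single value $c=80$ serves for all $\varepsilon\le1/2$ and all $\gamma\ge1$, which includes every value used in VJ19. If "universal" is taken to mean uniform also as $\varepsilon\to1$ or $\gamma\to0$, the statement is false (Appendix A).

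The proof rests on two lemmas. In both, $s=(s_1,\dots,s_n)$ is a vector of independent uniform signs, independent of the data.

**Lemma 4.1.** Each of the following fails with probability at most $2n^{-4}$:

(a) $C/2\le\hat C_n\vee4\le2\sqrt D\,C$;

(b) $s^TXv/n\le\sqrt{20D}\,r\sqrt{N(v)}\,\|Xv\|_n$ for all $v\in\mathbb R^p$.

**Proof:** (a) Let $\hat m_k=\|Xe_k\|_n^2$ and $m_k=\mathbb E\hat m_k\le C^2$. By (C3), $\hat m_k\log n$ is a sum of independent variables in $[0,1]$. On that interval $e^u\le1+2u$ and $e^{-u}\le1-u/2$, so
$$\mathbb E\,n^{\hat m_k}\le n^{2m_k},\qquad \mathbb E\,n^{-\hat m_k}\le n^{-m_k/2}.$$
By Markov's inequality, the upper bound in (a) fails with probability at most $p\,n^{2C^2-4DC^2}\le n^{-4}$. The lower bound is trivial if $C=4$. Otherwise $m_k=C^2$ for some $k$, and $\mathbb P(\hat m_k<C^2/4)\le n^{-C^2/4}\le n^{-4}$.

(b) Condition on $X$, and let $\Pi_S$ be the orthogonal projection onto the span of the columns indexed by $S$. We linearize with an independent standard normal vector $g$, as in Hsu, Kakade and Zhang, 2012. Since $\cosh u\le e^{u^2/2}$,
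$$\mathbb Ee^{\|\Pi_Ss\|_2^2/4}=\mathbb Ee^{g^T\Pi_Ss/\sqrt2}\le\mathbb Ee^{\|\Pi_Sg\|_2^2/4}\le2^{|S|/2}.$$
Thus $\|\Pi_Ss\|_2^2\le20D|S|\log n$ for every $S$, except with probability at most
$$\sum_{m\ge1}\left(\sqrt2\,p\,n^{-5D}\right)^m\le2n^{-4}.$$
Now use $s^TXv\le\|\Pi_Ss\|_2\|Xv\|_2$, with $S$ the support of $v$. $\blacksquare$

**Lemma 4.2.** Fix $\beta_0\in\mathcal B$ and let
$$Z=\sup_{h\in\mathcal B-\beta_0}\Big\{(R-R_n)(\eta_{\beta_0+h})-(R-R_n)(\eta_{\beta_0})-\frac{\lambda_n}2P(h)\Big\}.$$
Then $Z\ge0$ and $\mathbb EZ\le16Kn^{-4}$.

**Proof:** Taking $h=0$ shows that $Z\ge0$. All suprema below are over $\mathcal B-\beta_0$. By continuity they may be taken over a countable dense subset, so they are measurable.

Let $f_i(h)=l(y_i,x_i^T(\beta_0+h))-l(y_i,x_i^T\beta_0)$, and define $f_i'$ in the same way from an independent copy of the sample. By Jensen's inequality and the symmetry of $f_i'-f_i$,
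$$\mathbb EZ\le\mathbb E\sup_h\Big\{\frac1n\sum_is_i(f_i'-f_i)(h)-\frac{\lambda_n}2P(h)\Big\}\le2\,\mathbb E\sup_h\Big\{\frac1n\sum_is_if_i(h)-\frac{\lambda_n}4P(h)\Big\}.$$
For fixed functions $G$ bounded above and $f$ bounded, averaging over a single sign gives
$$\mathbb E_{s_i}\sup_h\{G(h)+s_if(h)\}=\tfrac12\sup_{h,h'}\{G(h)+G(h')+|f(h)-f(h')|\}.$$
Since $|f_i(h)-f_i(h')|\le|x_i^Th-x_i^Th'|$, replacing $f_i(h)$ by $x_i^Th$ cannot decrease the expected supremum. Doing this for $i=1,\dots,n$ in turn gives
$$\mathbb EZ\le2\,\mathbb EW,\qquad W=\sup_h\Big\{\frac{s^TXh}n-\frac{\lambda_n}4P(h)\Big\}.$$
Almost surely $\|Xh\|_n\le2K$ throughout $\mathcal B-\beta_0$, so $W\le2K$. When (a) and (b) hold, Lemma 3.1 with $\xi=X^Ts/n$ and $b=2\sqrt D\,C$ yields
$$\frac{s^TXh}n\le\sqrt{20D}\,r\sqrt{4K^2+4DC^2}\,\frac{P(h)}{\phi(1)}\le\frac{10DCKr}{\phi(1)}P(h)\le\frac{\lambda_n}4P(h).$$
Here we used $4K^2+4DC^2\le5DC^2K^2$. Hence $W=0$ outside an event of probability at most $4n^{-4}$, and $\mathbb EW\le8Kn^{-4}$. $\blacksquare$

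**Proof of the Theorem:** Choose a nonrandom $\beta_0\in\mathcal B$ at which $\mathcal E(\beta)+V_n(N(\beta))$ is within $\lambda_nKr$ of its infimum. Let $S$ be its support and $N=|S|$.

Since $\lambda_nKr\ge160K(\log n)/n\ge16K/n$, Lemma 4.2 and Markov's inequality give $\mathbb P(Z>\lambda_nKr)\le n^{-3}$. Together with Lemma 4.1(a), this shows that
$$Z\le\lambda_nKr\qquad\text{and}\qquad\lambda_n/2\le\hat\lambda_n\le2\sqrt D\,\lambda_n\tag{1}$$
except with probability at most $n^{-3}+2n^{-4}\le n^{-2}$.

Assume (1), and write $h=\hat\beta-\beta_0$, $\hat{\mathcal E}=\mathcal E(\hat\beta)$ and $\mathcal E_0=\mathcal E(\beta_0)$. Minimality of $\hat\beta$, the definition of $Z$ and (P3) give
$$\hat{\mathcal E}-\mathcal E_0\le\hat\lambda_n\{P(h_S)-P(h_{S^c})\}+\frac{\lambda_n}2P(h)+Z\le3\sqrt D\,\lambda_nP(h_S)+\lambda_nKr.\tag{2}$$
Using (P2), (C2), $\|\eta_h\|_\infty\le2K$ and (C1), in that order,
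$$P(h_S)^2\le\frac{LN}{\rho^2}\|\eta_h\|_{2,\nu}^2\le\frac{2KLN}{\rho^2}\|\eta_h\|_{1,\nu}\le\frac{2KLN\sigma}{\rho^2}\left(\hat{\mathcal E}^{1/\kappa}+\mathcal E_0^{1/\kappa}\right).$$
With $A=(18\sigma\lambda_n^2LNDK/\rho^2)^{1/2}$, inequality (2) therefore implies
$$\hat{\mathcal E}-\mathcal E_0\le A\hat{\mathcal E}^{1/(2\kappa)}+A\mathcal E_0^{1/(2\kappa)}+\lambda_nKr.$$
For $u\ge0$ we have $Au^{1/(2\kappa)}\le\delta u+V_n(N)/2$. Indeed, if $Au^{1/(2\kappa)}>\delta u$, then $u^{1/(2\kappa)}<(A/\delta)^{1/(2\kappa-1)}$, and $A$ times the right side equals $V_n(N)/2$. Hence
$$(1-\delta)\hat{\mathcal E}\le(1+\delta)\mathcal E_0+V_n(N)+\lambda_nKr.$$
As $(1+\delta)/(1-\delta)\le1+4\delta$ for $\delta\le1/2$, the choice of $\beta_0$ gives $\hat{\mathcal E}\le\varepsilon_n$. $\blacksquare$

Two points of notation in VJ19 deserve comment. First, the loss displayed there omits the logarithms of the cross-entropy. That loss is also 1-Lipschitz in $u$, so the proof covers it. Second, $\lambda_n$ is left undefined there, and $\hat C_n$ is displayed without a square root. We have used the root mean square and its population counterpart. If the mean square is used instead, Lemma 4.1(a) gives $\lambda_n/2\le\hat\lambda_n\le4DC\lambda_n$ in (1). The same proof then gives the bound with $2\sqrt D\,C\lambda_n$ in the role of $\lambda_n$.

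## 5. Ordinary Least Squares Linear Regression

Proposition-3 of VJ19 gives rates for least squares when the dimension grows with $n$. Its proof, following Huang, Horowitz and Ma (2008), splits the parameter space into shells. We show that a direct argument suffices. The symbols $\sigma$ and $\lambda_n$ now have their least squares meanings.

Let $y=Xw_0+e$, where $X$ is a fixed $n\times p_n$ matrix and $N(w_0)=k_n$. The errors are independent, with mean zero and variance $\sigma^2$. Let $\rho_{1n}>0$ be the smallest eigenvalue of $X^TX/n$, and let $\hat w$ minimize $\|y-Xw\|_2^2+\lambda_nP(w)$, where $\lambda_n\ge0$.

**Proposition-1.** For both penalties,
$$\mathbb E\|\hat w-w_0\|_2\le2\sigma\sqrt{\frac{p_n}{n\rho_{1n}}}+\min\left\{\sqrt{\frac{\lambda_nk_n}{n\rho_{1n}}},\ \frac{\lambda_n\sqrt{Lk_n}}{n\rho_{1n}}\right\}.\tag{3}$$
In particular, if the covariates are standardized and $\lambda_n(k_n/n)^{1/2}\to0$, then $\|\hat w-w_0\|_2=O_p(\min\{h_n,h_n'\})$, where
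$$h_n=\rho_{1n}^{-1}(p_n/n)^{1/2},\qquad h_n'=[(p_n+\lambda_nk_n)/(n\rho_{1n})]^{1/2}.$$

**Proof:** Let $u=\|X(\hat w-w_0)\|_2$, so that $\|\hat w-w_0\|_2\le u/\sqrt{n\rho_{1n}}$. Let $a$ be the length of the projection of $e$ onto the column space of $X$, so that $\mathbb Ea^2=\sigma^2p_n$. Minimality of $\hat w$, the bound $\phi\le1$, (P2) and (P3) give
$$u^2\le2au+\lambda_n\{P(w_0)-P(\hat w)\}\le2au+\lambda_n\min\left\{k_n,\ u\sqrt{Lk_n/(n\rho_{1n})}\right\}.$$
Hence $u\le2a+\min\{\sqrt{\lambda_nk_n},\ \lambda_n\sqrt{Lk_n/(n\rho_{1n})}\}$, which proves (3).

The first entry of the minimum shows that the right side of (3) is $O(h_n')$. The second shows that it is $O(h_n)$, because standardization gives $\rho_{1n}\le1$. Markov's inequality completes the proof. $\blacksquare$

This is the conclusion of Proposition-3 in VJ19, obtained without its assumption $h_n'\to0$.

## 6. Conclusions and Discussion

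The oracle inequality for the Laplace and arctan penalties follows from a bound on one expectation. Keeping the penalty inside the supremum handles all distances from the oracle at once, so no shells are needed. It also makes the expectation of order $n^{-4}$, so no concentration theorem is needed. The boundedness of the penalties costs only the rounding argument in Lemma 3.1.

Section 4 used only (P1)–(P3), continuity of $\phi$, and $0<\phi(1)\le1$. It therefore applies unchanged to the Lasso, capped-$L_1$ and Geman–McClure penalties, each with $L=\phi'(0+)^2$, and to any 1-Lipschitz loss. As in VJ19, the results concern global minimizers in models that are linear in the weights.

## Appendix A: Restrictions on the Constants

This appendix is not used in the proof of the theorem.

**Proposition-2.** For logistic loss, no constants $c,c_1>0$ make $\mathbb P(\mathcal E(\hat\beta)>\varepsilon_n)\le c_1/n^2$ valid for all $\varepsilon\in(0,1)$, or for all $\gamma>0$. For a fixed penalty, no such constants serve for all $K>0$, or for all $D>0$.

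**Proof:** Take $n\ge3$, $p=n-1$, $D=1$, $0<K\le1$ and $\mathcal B=[-K,K]^p$. Let $x$ be uniform on $\{e_1,\dots,e_p\}$ and let $y$ be an independent fair coin. Then $\eta^*=0$ and, since $\log\cosh u\ge u^2/2-u^4/12$,
$$\mathcal E(\beta)=\frac1p\sum_j\log\cosh(\beta_j/2)\ge\frac1{10p}\sum_j\beta_j^2\qquad(\beta\in\mathcal B).$$
So (C1)–(C3) hold with $\kappa=2$, $\sigma^2=10$ and $\rho^2=1/p$. Also $\hat\lambda_n=\lambda_n=4cK^2r$, and the choice $\beta=0$ shows that $\varepsilon_n\le24cK^3r^2$.

Suppose that $n\lambda_n\sqrt L<1/4$. The objective separates over coordinates. If $e_j$ occurs exactly once in the sample, then $\hat\beta_j$ minimizes $\log(1+e^{\pm t})+n\lambda_n\phi(t)$ on $[-K,K]$, with the sign determined by the label. The first term is monotone with slope at least $1/(1+e)>1/4$ in absolute value, and $\phi$ is $\sqrt L$-Lipschitz. Hence $|\hat\beta_j|=K$.

The fraction of such coordinates has mean $(n/p)(1-1/p)^p\ge1/4$, so it is at least $1/8$ with probability at least $1/8$. Thus
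$$\mathbb P\big(\mathcal E(\hat\beta)\ge K^2/80\big)\ge1/8.$$
Given $c$ and $c_1$, choose $n$ so that $24cr^2<1/80$ and $c_1/n^2<1/8$. The condition $n\lambda_n\sqrt L<1/4$ can then be met with $K=1$ and $L$ small, or with $L$ fixed and $K$ small. Either choice contradicts the claimed bound.

For $D$, take $p=1$, $x\equiv1$, $K=1$, $\mathcal B=[-1,1]$, fair labels, and an odd $n\ge3$ with $n^2>c_1$. As $D\to0$, both $\hat\lambda_n$ and $\varepsilon_n$ tend to zero. For each of the finitely many samples, $\hat\beta$ tends to the unique unpenalized minimizer, which is nonzero because $n$ is odd. For small $D$ the bound therefore fails with probability one. $\blacksquare$
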